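# Sharp Sign-Separated Noise Floors of Q-Learning: Underestimation Can Be Exponentially Smaller than Overestimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2026a) bounded the positive and negative parts of the error of constant step-size Q-learning by two geometric transients and two noise floors. Since both estimates are upper bounds, they do not show that the errors themselves are asymmetric. We keep both transient rates, replace both floors by their exact values, and prove matching finite-time lower bounds on every finite discounted MDP. The negative floor never exceeds the positive floor, and a controllability test decides when it is strictly smaller. If every state has two optimal actions with comparable noise, then the positive floor grows at least linearly in the effective horizon, whereas the negative floor decays exponentially in it. We also determine the optimal high-probability bound for each sign. Its constant is given by a largest variance over time-varying optimal policies for overestimation, and by a smallest variance for underestimation. An example shows that the order of the exponential decay and the order of the second term in the high-probability bound are optimal.

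## 1 Introduction

Q-learning (Watkins and Dayan 1992) maximizes over noisy action values, and this favors errors of positive sign (Thrun and Schwartz 1993; van Hasselt 2010). Building on the switching-system view of the algorithm (Lee and He 2020; Lee 2026b), Lee (2026a, Theorems 13 and 15) bounded the two parts of $e_k=Q_k-Q^*$ separately. For step size $\alpha$ and $n$ state-action pairs, the negative part satisfies
$$
\mathbb E\|e_k^-\|_\infty\le K_-\beta_-^k\|e_0\|_\infty+n\sqrt{\frac{\alpha W_{\max}}{d_{\min}(1-\gamma)}},\tag{1}
$$
where $W_{\max}$ is a uniform noise bound. The bound for $e_k^+$ has a possibly slower rate $\beta_+$, an additional transient of order $k\beta_+^{k-1}$, and a larger floor. That paper stresses that this separates two certificates, and not necessarily the two errors.

Other finite-time analyses give better worst-case orders (Wainwright 2019; Li et al. 2024; Peng 2026). For synchronous updates, they give an underestimation bound that is smaller than the overestimation bound by a factor $\sqrt H$, where $H=1/(1-\gamma)$ (Chen et al. 2026). Gaussian tail approximations are available for differentiable drifts (Wang et al. 2026), which excludes tied optimal actions. The closest results that allow ties are those of Zhang et al. (2024) and Zhang and Xie (2026). They show that the stationary error divided by $\sqrt\alpha$ has a limit law whose mean can be nonzero. The existence of limiting floors follows from their work. Our concern is how the two floors compare, how small the negative one is, and what the two tails are, all at finite times.

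As a motivating case, consider two states in which every action has the same noisy outcome (Section 4). The floor in (1) grows with $H$. The true floor is $\sqrt\alpha\,\mathrm e^{-\Theta(H)}$, while the positive floor is at least of order $\sqrt\alpha H$.

This paper proves four results.

1. The expected errors equal explicit floors $\sqrt\alpha\,\Gamma_\pm$, up to transients and a remainder of order $\alpha\log^2(1/\alpha)$ (Theorem 5).
2. On every MDP, $\Gamma_-\le\Gamma_+$. We characterize equality without any nondegeneracy assumption on the noise (Theorem 6).
3. Ties make $\Gamma_-$ exponentially small, with an exponent that need not depend on the dimension or the sampling distribution (Theorem 7 and Corollary 8).
4. At confidence $1-\mathrm e^{-L}$, the optimal floors are $\sigma_\pm\sqrt{2\alpha L}+O(\sqrt\alpha L^{-1/6})$, and the exponent $1/6$ is optimal (Theorem 9 and Example 10).

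The method is to use all linear comparison systems at once. Their maximum is exactly the error, and it is close to the supremum of a Gaussian process over a convex set. Comparison with an optimal policy comes from the switching-system papers above. Freezing the noise at $Q^*$ is also the first step of Zhang and Xie (2026). The use of small-ball probabilities for second-order Gaussian tails follows Talagrand (1993).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the infinity norm, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_x$ for a basis vector. Inequalities, maxima, and the parts $v^\pm=\max\{\pm v,0\}$ are componentwise. For a random vector $Y$, let $|Y|_L=(\mathbb E\|Y\|^L)^{1/L}$. For a real random variable, let
$$
\mathsf q_L(Y)=\inf\{u:\mathbb P(Y>u)\le \mathrm e^{-L}\}.
$$
This is the best bound on $Y$ that holds with probability at least $1-\mathrm e^{-L}$.

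### 2.2 Markov Decision Processes and Q-Learning

The setting is that of Lee (2026a). The MDP is finite, with kernel $P$, reward $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. The letters $x,y$ denote state-action pairs. Let $A^*(s,a)=V^*(s)-Q^*(s,a)$. Let $\Phi^*(s)$ be the set of optimal actions, $\Theta^*$ the set of optimal deterministic policies, and $\mathcal U$ the set of stochastic policies supported on optimal actions. The smallest positive entry of $A^*$ is $\Delta$, with $\Delta=\infty$ if there is none.

At each step, $x_k\sim d$ and $s_k'\sim P(\cdot\mid x_k)$ are drawn independently of the past, and
$$
Q_{k+1}=Q_k+\alpha\zeta_k(Q_k),\qquad
\zeta_k(Q)=\mathbf 1_{x_k}\big(r(x_k,s_k')+\gamma\max_aQ(s_k',a)-Q(x_k)\big).
$$

**Assumption 1.** We have $d_{\min}=\min_xd(x)>0$, $\alpha\in(0,1)$, and $Q_0$ is deterministic. Units are chosen so that $\|Q_0\|\le1$ and $|r|\le1-\gamma$.

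The choice of units is a rescaling, and it gives $\|Q_k\|,\|Q^*\|\le1$. Define
$$
D=\operatorname{diag}(d),\qquad\kappa=(1-\gamma)d_{\min},\qquad\theta=\mathrm e^{-\alpha\kappa},\qquad\ell=\log(\mathrm e/\alpha),
$$
$$
\nu(x)^2=\operatorname{Var}_{s'\sim P(\cdot\mid x)}\big(r(x,s')+\gamma V^*(s')\big),\qquad
\Sigma=\operatorname{diag}\big(d(x)\nu(x)^2\big),
$$
and $\nu_{\max}=\max_x\nu(x)\le1$. The letter $C$ denotes quantities $c\kappa^{-c'}$ with absolute constants $c,c'$ that may change from line to line. Note that $n\le1/\kappa$.

### 2.3 Switching Systems

For a stochastic policy $\mu$, let $(\Pi^\mu v)(s)=\sum_a\mu(a\mid s)v(s,a)$ and
$$
M_\mu=D(I-\gamma P\Pi^\mu),\qquad \mathbf A_\mu=I-\alpha M_\mu,\qquad c_\mu=\alpha\gamma DP\Pi^\mu A^*.
$$
Then $\mathbf A_\mu\ge0$, $\|\mathbf A_\mu\|\le\theta$, $\|M_\mu\|\le2$, and $c_\mu=0$ for $\mu\in\mathcal U$. Put
$$
T(v)=\max_\mu\{\mathbf A_\mu v-c_\mu\},\qquad T_*(v)=\max_{\mu\in\mathcal U}\mathbf A_\mu v.
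$$
In each maximum, one greedy policy attains all coordinates at once. Both maps are $\theta$-contractions that fix $0$. The error satisfies
$$
e_{k+1}=T(e_k)+\alpha w_k,
$$
where $w_k$ is $\zeta_k(Q_k)$ minus its conditional mean given the past.

We use the transient constants of Lee (2026a). Let $\pi_-^\star\in\Theta^*$ minimize the spectral radius of $\mathbf A_\pi$. Let $\beta_-<1$ exceed that minimum, and let $\beta_+<1$ exceed the joint spectral radius of all deterministic modes. The constants $K_\pm$ satisfy
$$
\|\mathbf A_{\pi_-^\star}^{\,j}\|\le K_-\beta_-^j,\qquad\|\mathbf A_{\mu_1}\cdots\mathbf A_{\mu_j}\|\le K_+\beta_+^j.\tag{2}
$$
The second bound extends from deterministic to stochastic policies by convexity.

### 2.4 Probabilistic Tools

**(T1)** (Rio 2009.) Real martingale differences satisfy $|\sum_j\eta_j|_L^2\le(L-1)\sum_j|\eta_j|_L^2$ for $L\ge2$.

**(T2)** (Komlós, Major, and Tusnády 1975; Castelle and Laurent-Bonvalot 1998.) There are absolute constants $c_1,c_2,c_3>0$ with the following property. For each $N\ge2$, one can couple i.i.d. uniform variables $U_1,\dots,U_N$ with i.i.d. Brownian bridges $G_1,\dots,G_N$ so that, for all $u>0$,
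$$
\mathbb P\Big(\max_{i\le N}\sup_{v\in[0,1]}\Big|\sum_{j\le i}\big(1\{U_j\le v\}-v-G_j(v)\big)\Big|>(c_1\log N+u)\log N\Big)\le c_2\mathrm e^{-c_3u}.
$$

**(T3)** (See Ledoux 1996.) Let $S$ be the almost surely finite supremum of a separable centered Gaussian process with variances at most $\sigma^2$. Then $\mathbb P(S\le\mathbb ES-u)\le\mathrm e^{-u^2/(2\sigma^2)}$ for $u\ge0$.

**(T4)** (See Ledoux 1996.) Let $B$ be a centered Gaussian element of a separable Banach space, with Cameron–Martin norm $|\cdot|$. For symmetric Borel sets $O$,
$$
\mathbb P(B\in h+O)\ge\mathrm e^{-|h|^2/2}\,\mathbb P(B\in O).
$$
Also, $B=\sum_iZ_ih_i$ almost surely in norm, where $(h_i)$ is an orthonormal Cameron–Martin basis and the $Z_i$ are i.i.d. standard normal.

**(T5)** (Lehec 2008.) Let $Z$ be standard normal in $\mathbb R^N$, and let $f$ be even, continuous, and bounded below. Then
$$
\mathbb E\,\mathrm e^{-f(Z)}\cdot\mathbb E\exp\inf_v\{f(Z+v)+\|v\|_2^2/2\}\le1.
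$$
For a nonempty closed symmetric set $O$, take $f=\lambda\operatorname{dist}_2(\cdot,O)^2$ and let $\lambda\to\infty$. Markov's inequality then gives
$$
\mathbb P(Z\in O)\,\mathbb P(\operatorname{dist}_2(Z,O)>\varrho)\le\mathrm e^{-\varrho^2/2}.
$$

## 3 Stochastic Q-Learning and Sharp Sign-Separated Analysis

We first write the error as a maximum of linear systems. For a pair $x$ and policies $\mu_0,\mu_1,\dots$, define $q_0=\mathbf 1_x$ and $q_{i+1}=\mathbf A_{\mu_i}^\top q_i$. Thus $q_i\ge0$ and $\|q_i\|_1\le\theta^i$. The index $i$ counts steps backward from the present.

**Lemma 2.** *If $v_{j+1}=T(v_j)+\alpha\eta_j$ for arbitrary inputs $\eta_j$, then*
$$
v_k(x)=\max_{\mu_0,\dots,\mu_{k-1}}\Big\{q_k^\top v_0-\sum_{i<k}q_i^\top c_{\mu_i}+\alpha\sum_{i<k}q_i^\top\eta_{k-1-i}\Big\}.\tag{3}
$$
*The same formula holds for $T_*$, with all $\mu_i\in\mathcal U$.*

*Proof.* Since $q_i\ge0$,
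$$
q_i^\top v_{k-i}\ge q_{i+1}^\top v_{k-i-1}-q_i^\top c_{\mu_i}+\alpha q_i^\top\eta_{k-1-i}.
$$
Equality holds when $\mu_i$ attains the maximum at $v_{k-i-1}$. Sum over $i$. ∎

### 3.1 Summary of the Sign-Separated Comparison

The continuous-time version of (3) does not involve $\alpha$.

**Definition 3.** A *flow from $x$* is a solution of
$$
\dot p_\tau=-M_{\mu(\tau)}^\top p_\tau,\qquad p_0=\mathbf 1_x,
$$
for a measurable control $\mu:[0,\infty)\to\mathcal U$. Let $\mathcal P_x$ be the set of these flows. Let $B$ be a standard Brownian motion in $\mathbb R^n$, put $W=\Sigma^{1/2}B$, and define
$$
I(p)=\int_0^\infty p_\tau^\top dW_\tau=-\int_0^\infty\dot p_\tau^\top W_\tau\,d\tau,\qquad
\|p\|_\Sigma^2=\int_0^\infty p_\tau^\top\Sigma p_\tau\,d\tau .
$$
Thus $I(p)$ is centered normal with variance $\|p\|_\Sigma^2$. Finally, set
$$
X(x)=\sup_{p\in\mathcal P_x}I(p),\qquad\Gamma_\pm=\mathbb E\|X^\pm\|,
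$$
$$
\sigma_+=\max_x\sup_{p\in\mathcal P_x}\|p\|_\Sigma,\qquad
\sigma_-=\max_x\inf_{p\in\mathcal P_x}\|p\|_\Sigma .
$$

Appendix A shows that these quantities are well defined and that $\mathcal P_x$ is convex.

From now on, $0\le t\le k$ are arbitrary integers. For $L\ge1$ and a sufficiently large $C$, put
$$
\begin{aligned}
a_-(L)&=K_-\beta_-^{k-t}\|e_0^-\|+C\sqrt{\alpha L}\,\theta^{t/2}+C\alpha\ell(L+\ell),\\
a_+(L)&=K_+\beta_+^{k}\|e_0^+\|+C\sqrt{\alpha L}\,\theta^{k/2}+C\alpha\ell(L+\ell)+C\alpha L/\Delta .
\end{aligned}
$$

**Lemma 4.** *Under Assumption 1, one can couple $e_k$ and $X$ so that*
$$
\sqrt\alpha X-\mathcal R_-\mathbf 1\le e_k\le\sqrt\alpha X+\mathcal R_+\mathbf 1,
$$
*where $\mathcal R_\pm\ge0$, $\mathbb E\mathcal R_\pm\le a_\pm(1)$, and $\mathbb P(\mathcal R_\pm>a_\pm(L))\le\mathrm e^{-L}$ for all $L\ge1$.*

*Proof.* See Appendix B. ∎

### 3.2 Finite-Time Bounds for Sign-Separated Components

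**Theorem 5 (matching bounds).** *Under Assumption 1,*
$$
-a_+(1)\le\mathbb E\|e_k^-\|-\sqrt\alpha\,\Gamma_-\le a_-(1),
$$
$$
-a_-(1)\le\mathbb E\|e_k^+\|-\sqrt\alpha\,\Gamma_+\le a_+(1).
$$

*Proof.* Lemma 4 gives
$$
-\mathcal R_\mp\le\|e_k^\pm\|-\sqrt\alpha\|X^\pm\|\le\mathcal R_\pm.\tag{4}
$$
Take expectations. ∎

To compare with (1), fix $\varepsilon\in(0,1)$ and take $t=\lceil2\log(C/\varepsilon)/(\alpha\kappa)\rceil$. For every $k\ge t$,
$$
\mathbb E\|e_k^-\|\le K_-\beta_-^{k-t}\|e_0^-\|+(\Gamma_-+\varepsilon)\sqrt\alpha+C\alpha\ell^2 .
$$
The fast rate is therefore retained after a fixed delay. The positive part retains the rate $\beta_+$, without the term $k\beta_+^{k-1}$.

Now take $t=\lfloor k/2\rfloor$, let $k\to\infty$, and then let $\alpha\to0$. The lower bounds show that on no MDP can either coefficient $\Gamma_\pm$ be reduced. Consequently, the following comparisons concern the actual errors.

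**Theorem 6 (order of the floors).** *On every MDP, $\Gamma_-\le\Gamma_+$. Fix any $\pi\in\Theta^*$. The inequality is strict if and only if there are a state $s$ with $P(s\mid x)>0$ for some $x$, actions $a,a'\in\Phi^*(s)$, and $0\le j<n$ such that*
$$
(\mathbf 1_{s,a}-\mathbf 1_{s,a'})^\top M_\pi^{\,j}\,\Sigma\ne0.\tag{5}
$$
*Otherwise $X$ is centered Gaussian and $\sigma_-=\sigma_+$.*

*Proof.* See Appendix C.1. ∎

Condition (5) is a Kalman controllability test. It asks whether the noise, directly or through successor states, can separate the values of two tied actions.

The next theorem quantifies the separation. For $\pi,\pi'\in\Theta^*$, let $\bar\mu=(\pi+\pi')/2$ and
$$
g(s)=1\{\pi(s)\ne\pi'(s)\}\min\{\nu(s,\pi(s)),\nu(s,\pi'(s))\},\qquad
b=\frac\gamma6(I-\gamma P\Pi^{\bar\mu})^{-1}Pg .
$$
Thus $6b(x)$ is the expected discounted sum of the noise levels at the ties visited after $x$.

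**Theorem 7 (size of the floors).** *We have $\sigma_-\le\sigma_+\le\nu_{\max}\sqrt H$. If $\sigma_+=0$, then $X=0$. Otherwise, for all $\pi,\pi'\in\Theta^*$,*
$$
\Gamma_+\ge\|b\|,\qquad
\Gamma_-\le\min\Big\{\sigma_-\sqrt{2\log(n+1)},\ \ 2\sigma_+\sum_x\exp\Big(-\frac{b(x)^2}{2\sigma_+^2}\Big)\Big\}.
$$

*Proof.* See Appendix C.2. ∎

The coefficient of $\sqrt\alpha$ in (1) is at least $n^2\nu_{\max}\sqrt H$. The first term of the minimum already replaces $n^2$ by $\sqrt{2\log(n+1)}$. The second term can decrease as the horizon grows.

**Corollary 8 (exponential separation).** *Suppose that every state has two optimal actions with $\nu\ge\nu_0>0$. Put $\Lambda=\gamma^2\nu_0^2H/(72\nu_{\max}^2)$. Then*
$$
\mathbb E\|e_k^+\|\ge\tfrac16\gamma\nu_0H\sqrt\alpha-a_-(1),\qquad
\mathbb E\|e_k^-\|\le2n\nu_{\max}\sqrt{\alpha H}\,\mathrm e^{-\Lambda}+a_-(1).
$$
*If also $a_-(H)\le\gamma\nu_0H\sqrt\alpha/12$, then with probability at least $1-(n+1)\mathrm e^{-\Lambda/4}$, every entry of $Q_k$ exceeds the corresponding entry of $Q^*$.*

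*The same conclusions hold if the two actions only satisfy $A^*\le\delta$, provided that $\gamma H\delta$ is added to $a_-$.*

*Proof.* See Appendix C.2. ∎

We finally turn to high-probability bounds.

**Theorem 9 (exact tail constants).** *Under Assumption 1, for both signs and every $L\ge2$,*
$$
-a_\mp(L+1)-\frac{C\sqrt\alpha}{L^{1/6}}\le\mathsf q_L(\|e_k^\pm\|)-\sigma_\pm\sqrt{2\alpha L}\le a_\pm(L+1)+\frac{C\sqrt\alpha}{L^{1/6}} .
$$

*Proof.* See Appendix C.3. ∎

The two constants have a simple interpretation. A large positive error needs only one comparison system to be large, so the noisiest system decides. A large negative error needs all of them to be small, so the least noisy mixture decides.

## 4 Examples

One family of MDPs establishes the optimality claims.

**Example 10.** Take two states and $m\ge2$ actions, so that $n=2m$, and let $d$ be uniform. Every action leads to each state with probability $1/2$. The reward is $+1$ if the next state is $1$, and $-1$ otherwise. Then $Q^*=0$, all actions are optimal, and $\nu\equiv1$. (Passing to the units of Assumption 1 only multiplies $X$ by $1-\gamma$.)

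Use the time variable $u=\tau/n$. Then $I(p)=\int p_u^\top dB_u$ for a standard Brownian motion $B$, and every flow has total mass $\lambda_u=\mathrm e^{-u/H}$. The flows from $x$ are exactly $p=\mathrm e^{-u}\mathbf 1_x+\tilde p$, where
$$
\tilde p_0=0,\qquad\dot{\tilde p}+\tilde p\ge0,\qquad\sum_a(\dot{\tilde p}+\tilde p)(s,a)=\gamma\lambda_u/2\quad(s=1,2).\tag{6}
$$
In particular, $\tilde p$ has mass $(\lambda_u-\mathrm e^{-u})/2$ at each state.

*The tail constants can be far apart.* The norm is largest when the mass of each state sits on one action. This choice and the uniform policy give, respectively,
$$
\sigma_+^2=\frac{H+1}4,\qquad\sigma_-^2\le\frac12+\frac{H-1}{4m}.
$$
Every fixed deterministic policy has
$$
\|p\|_\Sigma^2\ge\int_0^\infty\Big(\mathrm e^{-2u}+\tfrac12(\lambda_u-\mathrm e^{-u})^2\Big)du\ge\frac{H-1}4 .
$$
Thus $\sigma_+/\sigma_-$ is unbounded over this family. The single-policy comparison system behind (1) also misses $\sigma_-$ by an unbounded factor.

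*The exponent in Corollary 8 has the right order in $H$.* The constraints (6) do not depend on $x$. Hence $X(x)=N_x+\sup_{\tilde p}I(\tilde p)$, where the $N_x$ are i.i.d. $N(0,1/2)$. Identity (12) of Appendix C.2 gives
$$
\mathbb EX(x)=\gamma H\,\mathbb E\max_aN_{1,a}\le H\sqrt{\log m}.
$$
All flows have the same component $\lambda_u\mathbf 1/n$ along $\mathbf 1$. Therefore $X(x)=\sqrt{H/(2n)}\,Z+X'$, where $Z$ is standard normal and independent of $X'$. By Jensen's inequality,
$$
\Gamma_-\ge\mathbb E\big(\sqrt{H/(2n)}\,Z+H\sqrt{\log m}\big)^-\ge\mathrm e^{-c_mH}
$$
for some $c_m$ depending only on $m$. Together with Theorem 7, this gives $\Gamma_-=\mathrm e^{-\Theta(H)}$ for fixed $m$ as $H\to\infty$, whereas $\Gamma_+\ge\gamma H/6$.

*The exponent $1/6$ in Theorem 9 is optimal.* Fix $m$ and $H$, and note that $\sigma_-^2\ge1/2$. By symmetry it suffices to consider $x=(1,1)$. Take a flow $p$ whose norm $\sigma$ is close to $\sigma_-$. We may assume that it is uniform over the actions of state $2$, because averaging there preserves (6) and does not increase the norm.

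Split $[0,1]$ into $J$ equal intervals. Let $\varphi_i$ be the tent function on the $i$th interval with slopes $\pm\gamma/(9m)$. Since $|\dot\varphi_i+\varphi_i|\le\gamma/(6m)\le\gamma\lambda_u/(2m)$ on $[0,1]$, every choice of signs in
$$
p+\sum_{i=1}^J\pm\varphi_i\,(\mathbf 1_{2,1}-\mathbf 1_{2,2})
$$
gives a flow. The $J$ perturbations are orthogonal to each other and to $p$. Each has norm $cJ^{-3/2}$, where $c=\gamma/(9\sqrt6\,m)$. Maximizing over the signs gives
$$
X(x)\ge\sigma Z_0+cJ^{-3/2}\sum_{i=1}^J|Z_i|
$$
with independent standard normal variables $Z_i$.

Apply the Chernoff bound with parameter $v/\sigma^2$, use $\mathbb E\mathrm e^{-a|Z|}\le1/a$, and let $\sigma\to\sigma_-$. This yields
$$
\mathbb P(X(x)<-v)\le\mathrm e^{-v^2/(2\sigma_-^2)}\big(\sigma_-^2J^{3/2}/(cv)\big)^J .
$$
For $J=\lfloor(cv/(\mathrm e\sigma_-^2))^{2/3}\rfloor$, the last factor is at most $\mathrm e^{-J}$. A union bound over $x$ then gives $c'>0$ such that, for all large $L$,
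$$
\mathsf q_{L+1}(\|X^-\|)\le\sigma_-\sqrt{2L}-c'L^{-1/6}.
$$
By (4), the same upper bound holds for $\alpha^{-1/2}\mathsf q_L(\|e_k^-\|)$ in the upper limit as $k\to\infty$ and then $\alpha\to0$. Hence $L^{-1/6}$ cannot be replaced by $o(L^{-1/6})$ in Theorem 9.

## 5 Conclusion

The sign asymmetry of constant step-size Q-learning is a property of the errors themselves. Both transient rates of Lee (2026a) hold together with exact noise floors. These floors are always ordered, and their ratio can be exponential in the horizon.

The improvement concerns the floors, and we do not claim that the transient rates are optimal. The constants in the remainders are polynomial in $1/\kappa$ but have not been optimized, so (1) can be numerically smaller for large step sizes. The analysis is restricted to i.i.d. observations.

## Appendix A: Deterministic Properties of Flows

Write the flow equation as
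$$
\dot p=-Dp+\gamma f,\qquad f(s,a)=\mu(a\mid s)(P^\top Dp)(s).
$$
The off-diagonal entries of $-M_\mu^\top$ are nonnegative, so $p\ge0$ and $f\ge0$. Also, $\frac d{d\tau}\mathbf 1^\top p=-(1-\gamma)d^\top p$. Hence every $p\in\mathcal P_x$ satisfies
$$
\|p_\tau\|_1\le\mathrm e^{-\kappa\tau},\quad\|\dot p_\tau\|_1\le2\mathrm e^{-\kappa\tau},\quad p_\tau(x)\ge\mathrm e^{-d(x)\tau},\quad\int_0^\infty d^\top p_\tau\,d\tau=H.\tag{7}
$$

The pair $(p,f)$ satisfies the linear equation above and three convex constraints: $f\ge0$, $f$ is supported on optimal actions, and $\sum_af(s,a)=(P^\top Dp)(s)$. Conversely, any such pair is generated by the control $\mu(a\mid s)\propto f(s,a)$, with a fixed optimal action used where the sum vanishes. This is the usual occupation-measure argument, and it shows that $\mathcal P_x$ is convex.

Let $E$ be the separable Banach space of continuous paths $\omega$ with $\omega_\tau/\tau\to0$ at infinity, normed by
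$$
\|\omega\|_E=\sup_{\tau\ge0}\frac{\|\omega_\tau\|}{1+\kappa\tau}.
$$
By (7), $|I(p)|\le C\|B\|_E$ for every flow. Thus $X=\mathsf X(B)$ for a $C$-Lipschitz map $\mathsf X:E\to\mathbb R^n$. In particular, $X$ is measurable and integrable. The derivatives $\dot p$ lie in the separable space $L^1((1+\kappa\tau)d\tau)$, so each supremum can be taken over countably many flows.

## Appendix B: Stochastic Comparison Lemmas

For inputs $\eta_0,\dots,\eta_{k-1}$, let $\mathcal N(\eta)$ be the supremum of $|\alpha\sum_{i<k}q_i^\top\eta_{k-1-i}|$ over all pairs $x$ and all policy sequences. By Lemma 2, adding $\eta$ to the inputs changes the output by at most $\mathcal N(\eta)$.

**Lemma 11.** *For martingale differences $\eta_j$ and $L\ge2$,*
$$
|\mathcal N(\eta)|_L\le C\sqrt{\alpha L}\,\max_{j<k}\theta^{(k-j)/2}|\eta_j|_L .
$$

*Proof.* Let $S_i=\eta_{k-i}+\dots+\eta_{k-1}$. Summation by parts gives
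$$
\alpha\sum_{i<k}q_i^\top\eta_{k-1-i}=\alpha q_k^\top S_k+\alpha^2\sum_{i<k}q_i^\top M_{\mu_i}S_{i+1}.\tag{8}
$$
Therefore
$$
\mathcal N(\eta)\le\alpha\theta^k\|S_k\|+2\alpha^2\sum_{i<k}\theta^i\|S_{i+1}\|.
$$
Let $\bar m$ be the maximum in the statement. Applying (T1) to each coordinate gives $|S_i|_L\le n\sqrt{Li}\,\theta^{-i/2}\bar m$. The claim follows because both $\alpha\theta^{k/2}\sqrt k$ and $\alpha^2\sum_i\theta^{i/2}\sqrt{i+1}$ are at most $C\sqrt\alpha$. ∎

*Proof of Lemma 4.* Let $L\ge2$.

**Step 1: freezing the noise.** The vectors $\xi_j=\zeta_j(Q^*)$ are i.i.d. and centered, with covariance $\Sigma$. Moreover,
$$
\|\xi_j\|\le2,\qquad\|w_j\|\le4,\qquad\|w_j-\xi_j\|\le4\|e_j\|.
$$
Comparing $e_j$ with the noise-free recursion and using Lemma 11 gives $|e_j|_L\le2\theta^j+C\sqrt{\alpha L}$. A second application of Lemma 11 gives
$$
|\mathcal N(w-\xi)|_L\le C\sqrt{\alpha L}\,\theta^{k/2}+C\alpha L .
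$$
Define $z_0=0$ and $z_{j+1}=T_*(z_j)+\alpha\xi_j$. Lemma 11 also gives $|z_j|_L\le C\sqrt{\alpha L}$.

**Step 2: upper comparison.** Let $\hat z_0=0$ and $\hat z_{j+1}=T(\hat z_j)+\alpha\xi_j$. By (2) and (3),
$$
e_k\le z_k+\big(K_+\beta_+^k\|e_0^+\|+\mathcal N(w-\xi)+\|\hat z_k-z_k\|\big)\mathbf 1.\tag{9}
$$
Every suboptimal action has $A^*\ge\Delta$, so
$$
\|T(v)-T_*(v)\|\le\alpha(2\|v\|-\Delta)^+\le\alpha\|v\|^2/\Delta .
$$
Since $T$ is a $\theta$-contraction,
$$
\|\hat z_k-z_k\|\le\frac\alpha\Delta\sum_{j<k}\theta^{k-1-j}\|z_j\|^2 .
$$
The bound on $|z_j|_{2L}$ now gives $|\hat z_k-z_k|_L\le C\alpha L/\Delta$.

**Step 3: lower comparison.** Fix $x$ and a sample path. Choose policies in $\mathcal U$ that attain $z_k(x)$ in (3), and replace $\mu_i$ by $\pi_-^\star$ for all $i\ge t$. This leaves $q_0,\dots,q_t$ unchanged. The noise term therefore changes by at most $2\mathcal N(\xi')$, where $\xi'_j=\xi_j1\{j<k-t\}$.

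For the new sequence, all $c_{\mu_i}$ vanish, and $q_k^\top e_0\ge-K_-\beta_-^{k-t}\|e_0^-\|$. Using this sequence in formula (3) for $e_k(x)$ gives
$$
e_k\ge z_k-\big(K_-\beta_-^{k-t}\|e_0^-\|+\mathcal N(w-\xi)+2\mathcal N(\xi')\big)\mathbf 1.\tag{10}
$$
By Lemma 11, $|\mathcal N(\xi')|_L\le C\sqrt{\alpha L}\,\theta^{t/2}$.

**Step 4: Brownian coupling.** We construct one coupling such that, for all $L\ge2$,
$$
|z_k-\sqrt\alpha X|_L\le C\sqrt{\alpha L}\,\theta^{k/2}+C\alpha\ell(L+\ell).\tag{11}
$$
Extend the observations to negative times, and put $S_i=\xi_{k-i}+\dots+\xi_{k-1}$ for all $i\ge1$. We make three replacements, each uniform over the policies.

First, replace the right side of (8) by $\alpha^2\sum_{i\ge0}q_i^\top M_{\mu_i}S_{i+1}$. The change is at most
$$
\alpha\theta^k\|S_k\|+2\alpha^2\sum_{i\ge k}\theta^i\|S_{i+1}\|.
$$
By (T1), its $L$-norm is at most $C\sqrt{\alpha L}\,\theta^{k/2}$.

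Second, generate each observation from a uniform variable. Then $\xi_j$ is a bounded centered step function of that variable, with at most $n^2$ steps. Apply (T2) independently on consecutive blocks of $\lceil2/\alpha\rceil$ observations, counted backward from time $k-1$. Integrating the step function against the bridges produces i.i.d. $N(0,\Sigma)$ vectors. We realize their partial sums as $W_{\alpha i}/\sqrt\alpha$. Adding the errors of the blocks gives
$$
|S_i-W_{\alpha i}/\sqrt\alpha|_L\le C(1+\alpha i)\,\ell(L+\ell).
$$
At a cost of $C\alpha\ell(L+\ell)$ in $L$-norm, the series can thus be replaced by
$$
\alpha^{3/2}\sum_{i\ge0}q_i^\top M_{\mu_i}W_{\alpha(i+1)}.
$$

Third, given a control $\mu(\cdot)$ with flow $p$, let $\mu_i$ be its average on $J_i=[\alpha i,\alpha(i+1)]$. Every sequence in $\mathcal U$ arises in this way. Since $M_\mu$ is affine in $\mu$, (7) gives
$$
\|p_{\alpha(i+1)}-\mathbf A_{\mu_i}^\top p_{\alpha i}\|_1\le2\alpha^2\theta^i .
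$$
It follows that $\|p_{\alpha i}-q_i\|_1\le2\alpha^2i\theta^{i-1}$, and hence $\|p_\tau-q_i\|_1\le C\alpha\theta^{i/2}$ on $J_i$. The last series equals
$$
\sqrt\alpha\sum_i\int_{J_i}q_i^\top M_{\mu(\tau)}W_{\alpha(i+1)}\,d\tau,
$$
whereas $\sqrt\alpha I(p)=\sqrt\alpha\int_0^\infty p_\tau^\top M_{\mu(\tau)}W_\tau\,d\tau$. Their difference is at most
$$
C\sqrt\alpha\sum_i\theta^{i/2}\int_{J_i}\big(\alpha\|W_\tau\|+\|W_{\alpha(i+1)}-W_\tau\|\big)d\tau,
$$
which has $L$-norm at most $C\alpha\sqrt L$. Taking suprema over controls proves (11).

Combine (9), (10), and (11). The bounds on $\mathbb E\mathcal R_\pm$ follow from the case $L=2$. The probability bounds follow by applying $\mathbb P(Y>\mathrm e|Y|_L)\le\mathrm e^{-L}$ to the random terms. Enlarging $C$ covers $1\le L<2$. ∎

## Appendix C: Proofs of the Noise-Floor Bounds

### C.1 Order of the floors

*Proof of Theorem 6.* Let $p^x_\tau=\mathrm e^{-\tau M_\pi^\top}\mathbf 1_x$ and $Y(x)=I(p^x)$. The vector $Y$ is centered Gaussian, and $X\ge Y$. Hence
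$$
\Gamma_-\le\mathbb E\|Y^-\|=\mathbb E\|Y^+\|\le\Gamma_+ .
$$
Let $\mathcal C$ be the span of the ranges of $M_\pi^j\Sigma$ for $0\le j<n$. By the Cayley–Hamilton theorem, $\mathcal C$ is invariant under $M_\pi$.

Suppose that the condition fails. Then every $v\in\mathcal C$ is constant over the optimal actions of each state that can be entered. Thus $M_\mu v=M_\pi v$ for all $\mu\in\mathcal U$. For $p\in\mathcal P_x$ and $v\in\mathcal C$,
$$
\frac d{du}\,p_u^\top\mathrm e^{-(\tau-u)M_\pi}v=p_u^\top(M_\pi-M_{\mu(u)})\,\mathrm e^{-(\tau-u)M_\pi}v=0 .
$$
So $p_\tau^\top v=(p_\tau^x)^\top v$, and in particular $\Sigma p=\Sigma p^x$. Therefore $X=Y$, $\Gamma_-=\Gamma_+$, and $\sigma_-=\sigma_+$.

Suppose that (5) holds and $P(s\mid x)>0$. By comparing both actions with $\pi(s)$, we may assume that $a'=\pi(s)$. Let $p$ be the flow from $x$ that follows $\pi$, except that it uses $a$ at $s$ during $[1,1+h]$. Then $p=p^x$ on $[0,1]$, and
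$$
p_{1+h}-p^x_{1+h}=h\gamma\,(P^\top Dp_1^x)(s)\,(\mathbf 1_{s,a}-\mathbf 1_{s,a'})+O(h^2).
$$
The scalar coefficient is positive by (7). For small $h$, this difference is therefore not orthogonal to $\mathcal C$. After time $1+h$ it evolves under $-M_\pi^\top$, so $\Sigma(p-p^x)$ is not identically zero. Since this function vanishes on $[0,1]$, it is not real analytic.

Every linear combination of the functions $\Sigma p^y$ is real analytic. Hence $I(p)$ is not a linear combination of the coordinates of $Y$. Its conditional law given $Y$ is then a nondegenerate normal law, and $\mathbb P(I(p)>\|Y^+\|)>0$. Since $\|X^+\|\ge\max\{\|Y^+\|,I(p)\}$, we obtain $\Gamma_+>\mathbb E\|Y^+\|\ge\Gamma_-$. ∎

### C.2 Size of the floors

*Proof of Theorem 7.* By (7), $p_\tau(y)\le1$, and so
$$
\|p\|_\Sigma^2\le\nu_{\max}^2\int_0^\infty d^\top p_\tau\,d\tau=\nu_{\max}^2H.
$$
Choose a flow of nearly minimal norm from each $x$. Then $\|X^-\|$ is at most the maximum of $0$ and $n$ centered normal variables. The standard bound for such a maximum gives $\Gamma_-\le\sigma_-\sqrt{2\log(n+1)}$.

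The remaining bounds follow from $\mathbb EX\ge b$, which we now prove. Put $(\mathsf Vv)(s)=\max_{a\in\Phi^*(s)}v(s,a)$. The recursion for $z_j$ gives
$$
\mathbb Ez_{j+1}-\mathbb Ez_j=\alpha D(\gamma P\,\mathbb E\mathsf Vz_j-\mathbb Ez_j).
$$
The Cesàro averages of the left side tend to zero, because $\mathbb Ez_j$ is bounded. By (11), $\|\gamma P\,\mathbb E\mathsf VX-\mathbb EX\|\le C\sqrt\alpha\,\ell^2$. The law of $X$ does not depend on $\alpha$, so
$$
\mathbb EX=\gamma P\,\mathbb E\mathsf VX.\tag{12}
$$

Next, let $x\ne x'$ be two pairs, labeled so that $d_0:=d(x)\ge d(x')$. We claim that
$$
\mathbb E|X(x)-X(x')|\ge\nu(x)/3.\tag{13}
$$
By (7), all flows $p\in\mathcal P_x$ and $p'\in\mathcal P_{x'}$ satisfy
$$
p_\tau(x)\ge\mathrm e^{-d_0\tau},\qquad p'_\tau(x)\le1-p'_\tau(x')\le1-\mathrm e^{-d_0\tau}.
$$
Let $\varphi$ be the function $(2\mathrm e^{-d_0\tau}-1)^+$, normalized in $L^2$. Write $B=Zh+B'$, where $\dot h=\varphi\mathbf 1_x$ and $Z$ is standard normal and independent of $B'$.

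Given $B'$, each $I(p)$ is affine in $Z$, with slope $\nu(x)\sqrt{d_0}\int\varphi(\tau)p_\tau(x)\,d\tau$. The bounds on $p$ and $p'$ show that $X(x)-X(x')$ increases in $Z$ at rate at least
$$
\nu(x)\sqrt{d_0}\int_0^\infty\varphi(\tau)(2\mathrm e^{-d_0\tau}-1)\,d\tau=\nu(x)\sqrt{\log2-\tfrac12}\ge0.43\,\nu(x).
$$
Thus $|X(x)-X(x')|\ge0.43\,\nu(x)|Z-u|$ for some $u$ depending on $B'$. Since $\mathbb E|Z-u|\ge\mathbb E|Z|>0.79$ for each fixed $u$, (13) follows.

Apply $\max\{v,v'\}=(v+v')/2+|v-v'|/2$ to the actions $\pi(s)$ and $\pi'(s)$. By (13), $\mathbb E\mathsf VX\ge\Pi^{\bar\mu}\mathbb EX+g/6$. Substitute this into (12) and use $(I-\gamma P\Pi^{\bar\mu})^{-1}\ge0$. We obtain $\mathbb EX\ge b\ge0$, and hence $\Gamma_+\ge\|b\|$. Finally, (T3) gives
$$
\mathbb EX(x)^-\le\int_0^\infty\mathrm e^{-(b(x)+u)^2/(2\sigma_+^2)}du\le2\sigma_+\mathrm e^{-b(x)^2/(2\sigma_+^2)} .
$$
Sum over $x$. ∎

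*Proof of Corollary 8.* Let $\pi$ and $\pi'$ choose the two given actions. Then $b\ge b_0\mathbf 1$, where $b_0=\gamma\nu_0H/6$. The bounds in expectation follow from Theorems 5 and 7, using $\sigma_+^2\le\nu_{\max}^2H$.

By (T3), $\mathbb P(\min_xX(x)\le b_0/2)\le n\mathrm e^{-\Lambda/4}$. By Lemma 4, $\mathbb P(\mathcal R_->\sqrt\alpha\,b_0/2)\le\mathrm e^{-H}\le\mathrm e^{-\Lambda/4}$. Outside these two events, every coordinate of $e_k$ is positive.

For the last claim, replace $\Phi^*(s)$ by $\{a:A^*(s,a)\le\delta\}$ in the definitions of $\mathcal U$, $T_*$, $\mathsf V$, and $X$. The corollary uses only Appendix A, Steps 1, 3, and 4 of Appendix B, and the preceding proof. In these arguments, optimality of the allowed actions is used only to discard $\sum_iq_i^\top c_{\mu_i}$ in Step 3. This sum is now at most $\alpha\gamma\delta\sum_id^\top q_i\le\gamma H\delta$, because $\mathbf 1^\top(q_i-q_{i+1})=\alpha(1-\gamma)d^\top q_i$. ∎

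### C.3 Tail constants

*Proof of Theorem 9.* By (4) and a union bound,
$$
\sqrt\alpha\,\mathsf q_{L-1}(\|X^\pm\|)-a_\mp(L+1)\le\mathsf q_L(\|e_k^\pm\|)\le\sqrt\alpha\,\mathsf q_{L+1}(\|X^\pm\|)+a_\pm(L+1).
$$
Since $\sigma_\pm\le C$, it suffices to prove that
$$
\big|\mathsf q_L(\|X^\pm\|)-\sigma_\pm\sqrt{2L}\big|\le CL^{-1/6}\qquad(L\ge1).\tag{14}
$$
Let $\phi_\pm(\omega)=\|\mathsf X(\omega)^\pm\|$. By Appendix A, these functions are $C$-Lipschitz on $E$.

*The deterministic problem.* For a Cameron–Martin path $h$, we have $|h|=\|\dot h\|_{L^2}$ and
$$
\mathsf X(h)(x)=\sup_{p\in\mathcal P_x}\langle\Sigma^{1/2}p,\dot h\rangle_{L^2}.
$$
We claim that
$$
\sup_{|h|\le\varrho}\phi_\pm(h)=\varrho\,\sigma_\pm.\tag{15}
$$
For the positive sign, exchange the two suprema. For the negative sign, the Cauchy–Schwarz inequality gives $\mathsf X(h)(x)\ge-\varrho\inf_p\|p\|_\Sigma$.

To attain this value, let $v$ be the element of least norm in the $L^2$-closure of $\Sigma^{1/2}\mathcal P_x$. This set is convex, so $\langle\Sigma^{1/2}p,v\rangle\ge\|v\|_{L^2}^2$ for every flow $p$. Take $\dot h=-\varrho v/\|v\|_{L^2}$, or $h=0$ if $v=0$. This proves (15).

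*Small balls.* By a time change, $\sup_\tau|B_\tau(x)|/(1+\kappa\tau)$ has the law of $\kappa^{-1/2}\sup|G|$, where $G$ is a Brownian bridge. Kolmogorov's formula for this supremum gives $\mathbb P(\sup|G|<u)\ge\mathrm e^{-2/u^2}$ for $0<u\le1$. The coordinates of $B$ are independent, so
$$
\mathbb P(\|B\|_E<\epsilon)\ge\mathrm e^{-C_0/\epsilon^2},\qquad C_0=2n/\kappa,\quad0<\epsilon\le1 .
$$

*Lower estimate.* Choose $h$ with $|h|\le\varrho$ that attains (15) to within $\epsilon$. By (T4),
$$
\mathbb P(\phi_\pm(B)>\varrho\sigma_\pm-C\epsilon)\ge\mathbb P(\|B-h\|_E<\epsilon)\ge\mathrm e^{-\varrho^2/2-C_0/\epsilon^2}.\tag{16}
$$

*Upper estimate.* Let $B^N=\sum_{i\le N}Z_ih_i$ as in (T4), and let
$$
O_N=\Big\{z\in\mathbb R^N:\Big\|\sum_{i\le N}z_ih_i\Big\|_E\le\epsilon\Big\}.
$$
If $(Z_1,\dots,Z_N)$ is within Euclidean distance $\varrho$ of $O_N$, then (15) gives $\phi_\pm(B^N)\le\varrho\sigma_\pm+C\epsilon$. Hence (T5) gives
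$$
\mathbb P(\|B^N\|_E<\epsilon)\,\mathbb P(\phi_\pm(B^N)>\varrho\sigma_\pm+C\epsilon)\le\mathrm e^{-\varrho^2/2}.
$$
Let $N\to\infty$ and apply Fatou's lemma to both factors. This yields
$$
\mathbb P(\phi_\pm(B)>\varrho\sigma_\pm+C\epsilon)\le\mathrm e^{-\varrho^2/2+C_0/\epsilon^2}.\tag{17}
$$

Take $\epsilon=L^{-1/6}$. Use $\varrho^2=2L+4C_0L^{1/3}$ in (17), and $\varrho^2=2L-4C_0L^{1/3}$ in (16). In both cases $|\varrho-\sqrt{2L}|\le CL^{-1/6}$, which gives (14). If the second value of $\varrho^2$ is negative, then $L\le C$. In that case the lower bound in (14) follows from $\phi_\pm\ge0$ after enlarging $C$. ∎
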